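# Exact Covert Capacities of a Bosonic Channel Whose Noise Is Entangled with the Transmitter: With Entanglement Assistance, and Without It at High Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a beam splitter of transmissivity $\eta$ whose second input is thermal noise with $N$ photons per mode. The transmitter holds the purification of the noise non-causally, and a warden observes the second output. For all $0<\eta<1$, $N>0$ and every photon budget, we determine the entanglement-assisted covert capacity. It is an explicit maximum $C^\star$ over two real parameters. If the budget is at least $2\eta N$, we also obtain capacities with no shared key and no shared entanglement. The covert capacity and the covert secure capacity equal $C^\star$ when $\eta(1+\eta N)\le10^{-4}$. The covert quantum capacity equals $C^\star/2$ when $\eta\le10^{-4}$, and also when $\eta<2/\mathrm e$ and $N$ is large enough. The converse rests on a sharp entropy inequality, which shows that one Gaussian mode is optimal among all quantum auxiliary systems in the Gel'fand-Pinsker formula for this channel.

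## I. Introduction

Covert communication over noisy channels is typically limited to $O(\sqrt n)$ bits in $n$ uses [2]. The same limit holds for the thermal-loss bosonic channel [3], where entanglement with the receiver adds only a logarithmic factor [4]. For classical channels, channel state information (CSI) at the transmitter can make the covert rate positive [5], [6], and the Gaussian case is solved in [5].

ZivariFard, Chou and Wang [1] showed that positive covert rates are also achievable over quantum channels whose state is entangled with the transmitter. Positive rates in other quantum models followed [7], [8]. The converses in [1] are for classical channels with CSI at both terminals, so the capacity with quantum CSI remained open. Even without covertness, Dupuis's formula for the entanglement-assisted capacity [9] involves a quantum auxiliary system of unbounded dimension. He left the problem of bounding it open.

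This paper treats the bosonic instance of the model of [1]. Theorem 1 gives the entanglement-assisted covert capacity for all parameters. Theorem 3 gives unassisted, keyless capacities in the regimes listed in the abstract. To our knowledge, these are the first exact positive covert capacities for a bosonic channel with quantum CSI. For fixed $\eta<2/\mathrm e$ and an unrestricted budget, the unassisted covert quantum capacity is $\ln N+O(1)$. Without CSI, the same channel is entanglement breaking for large $N$.

The main step is the entropy inequality of Theorem 2. We first reduce it to an optimization over $2\times2$ matrix functions, using the doubling method of Geng and Nair [13] at a small mixing angle. That optimization still describes arbitrarily many Gaussian modes. We solve it by counting the zeros of a determinant, and then pass from first-order to global optimality along a path, in the spirit of Liu and Viswanath [14].

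Our codes combine the decoupling method of [9] with the key index of [1]; see also [10]. Bosonic channels with classical interference known to the transmitter are studied in [11], and channels with a specially prepared environment in [12]. The closest entropy inequality with quantum memory is that of De Palma and Trevisan [15]. It has no energy constraint, and its extremal value needs no memory, whereas ours is attained with an entangled memory. Related recent results include the entropy photon-number inequality [16], Gaussian optimality for entanglement cost [17], and a conditional Kac-Bernstein theorem [18]. We do not use them.

*Notation:* Logarithms are natural, and $\pi_X$ is the maximally mixed state of $X$. The entropy of a thermal mode with $x$ photons is
$$g(x)=(x+1)\ln(x+1)-x\ln x=1+\int_0^1\ln(x+t)\,dt .$$
For a $2\times2$ matrix $V$ we write $V_x=x^\dagger Vx$. For real vectors, $x\wedge y=x_1y_2-x_2y_1$. Integrals without limits are over $t\in[0,1]$.

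## II. Problem Statement

### A. Channel and Codes

For $x\in\mathbb C^2$, let $\hat x=x_1\hat a+x_2\hat s$, where $\hat a$ and $\hat s$ are the annihilation operators of the input $A$ and the noise $S$. Put
$$a=(1,0),\quad s=(0,1),\quad b=(\sqrt\eta,\sqrt{1-\eta}),\quad e=(-\sqrt{1-\eta},\sqrt\eta).$$
The receiver obtains the mode $B$ with operator $\hat b$, and the warden obtains the mode $E$ with operator $\hat e$.

The pair $\bar SS$ is in a two-mode squeezed vacuum with $N$ photons per mode. The transmitter holds $\bar S^n$ before encoding. The innocent input is the vacuum, so the warden's innocent state $\rho_0$ is thermal with $\eta N$ photons. The mean photon number of $A^n$ is at most $nP$, where $0<P\le\infty$.

**Definition 1 (Classical messages).** The terminals share a maximally entangled state of rate $R_E\ge0$. From a uniform message $M$ of rate $R$, its share and $\bar S^n$, the transmitter produces $A^n$ and a key $K$ of rate $R_K$. The receiver must recover $(M,K)$ with vanishing error probability. As in [1], the code is *covert* if
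$$\|\hat\rho_{KE^n}-\pi_K\otimes\rho_0^{\otimes n}\|_1\to0,$$
and *covert secure* if
$$\|\hat\rho_{MKE^n}-\pi_M\otimes\pi_K\otimes\rho_0^{\otimes n}\|_1\to0 .$$

The suprema of $R$, with $R_K=0$, are $\mathrm C_{\rm CC}(R_E)$ and $\mathrm C_{\rm CSC}(R_E)$. The setting of [1] is $R_E=0$. We write $\mathrm C_{\rm EA}$ for the covert capacity when any finite-dimensional state may be pre-shared. This includes secret keys of any length.

**Definition 2 (Quantum messages).** With nothing pre-shared, the transmitter encodes half of a maximally entangled state of rate $R$. The receiver must recover it with fidelity tending to one, and $\|\hat\rho_{E^n}-\rho_0^{\otimes n}\|_1\to0$. The supremum of $R$ is $\mathrm Q$.

### B. A Family of Gaussian States

The *photon matrix* $V$ of a state of $AS$ is defined by $x^\dagger Vy=\langle\hat x^\dagger\hat y\rangle$. Let $V\ge0$ be real and let $r$ be a real unit vector.

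Take the centered phase-insensitive Gaussian state with photon matrix $V$. Purify it by two modes that have the same photon matrix and cross-correlations $\sqrt{V(V+I)}$. Let $U$ be the purifying mode in direction $r$, and let $Y$ be the orthogonal one. Call this pure state $\gamma_{UYAS}$.

Put $c=\sqrt{V(V+I)}\,r$. For a real unit vector $x$, define
$$u_x=V^{1/2}x\wedge(V+I)^{1/2}r,\qquad v_x=(V+I)^{1/2}x\wedge V^{1/2}r,$$
$$q_x(t)=t(1-t)+(1-t)u_x^2+tv_x^2 .$$
By Lagrange's identity,
$$q_x(t)=(V_x+t)(V_r+1-t)-(x^Tc)^2=(\alpha_x+t)(\beta_x+1-t), \tag{1}$$
where the second equality defines $\alpha_x,\beta_x\ge0$. These are the normal-mode photon numbers of the pair formed by the mode $\hat x$ and $U$. The entropy of that pair is therefore
$$h_x=g(\alpha_x)+g(\beta_x)=2+\int\ln q_x\,dt=:h(u_x,v_x). \tag{2}$$
We will use
$$u_x^2=\alpha_x(\beta_x+1),\quad v_x^2=(\alpha_x+1)\beta_x,\quad \alpha_x-\beta_x=V_x-V_r,\quad \alpha_x\le V_x,\quad\beta_s\le V_a. \tag{3}$$
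The bound $\alpha_x\le V_x$ holds because $q_x(-V_x)\le0$. Rotating both $x$ and $r$ by $\pi/2$ exchanges $u_x$ and $v_x$, which gives the last bound.

The real matrices $V\geq0$ with $V_s=N$ and $V_e=\eta N$ are
$$V(p)=\begin{pmatrix}p&\frac p2\sqrt{\frac{1-\eta}\eta}\\[2pt] \frac p2\sqrt{\frac{1-\eta}\eta}&N\end{pmatrix},\qquad 0\le p\le\bar p:=\frac{4\eta N}{1-\eta}. \tag{4}$$
For these, $\gamma_S$ is the noise state, $\gamma_E=\rho_0$, and $V_b=(1-\eta)N+p$.

## III. Covert Communication with Entanglement Assistance

### A. Main Results

With $V=V(p)$, define
$$C^\star=\max_{0\le p\le\min\{P,\bar p\},\ |r|=1}\Big\{g\big((1-\eta)N+p\big)-g(N)+h_s-h_b\Big\}. \tag{5}$$
The objective is $I(U;B)_\gamma-I(U;S)_\gamma$. Fix any maximizer and put
$$\Theta=h_s-g(N)=H(U|S)_\gamma .$$

**Theorem 1 (Entanglement-assisted covert capacity).** *For all $0<\eta<1$, $N>0$ and $0<P\le\infty$, we have $\mathrm C_{\rm EA}=C^\star$. Moreover,*
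$$\mathrm C_{\rm CC}(R_E)=\mathrm C_{\rm CSC}(R_E)=C^\star\qquad\text{whenever }R_E\ge\max\{\Theta,0\}.$$
*A covert secret key of any rate below $R_E-\Theta$ can be generated at the same time.*

Thus $\Theta$ is a sufficient entanglement rate. When it is negative, the CSI supplies all the entanglement that the code needs. The converse uses the following inequality.

**Theorem 2 (One Gaussian mode is optimal).** *For real $V\ge0$, let $\Lambda(V)=\max_{|r|=1}(h_s-h_b)$. Every state of $ASU$ with finite photon matrix $V$ and $H(U)<\infty$ satisfies*
$$H(S|U)-H(B|U)\le\Lambda(\operatorname{Re}V).$$
*For real $V$, equality holds for $\gamma$ with a maximizing $r$.*

Here $U$ is an arbitrary quantum system, and $A$, $S$ and $U$ may be arbitrarily entangled.

We use Winter's continuity bound [19, Meta-Lemma 17] in the following form.

**(W)** Let $X$ consist of $m$ modes. Suppose two states of $XW$ are within trace distance $\epsilon$, and both have at most $mL$ photons in $X$ on average. Then their values of $H(X|W)$ differ by at most $m\,\delta_L(\epsilon)$. The function $\delta_L$ does not depend on $m$ or $W$, and $\delta_L(\epsilon)\to0$ as $\epsilon\to0$.

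Let $\mathcal P(V)$ be the set of matrix functions
$$\Gamma(t)=V+tI-CD(t)^{-1}C^\dagger$$
that are positive semidefinite on $[0,1]$. Here $C$ is constant, and $D$ is a finite Hermitian matrix that is affine in $t$ and positive definite on $[0,1]$. Put
$$\Psi(\Gamma)=\int\ln\frac{\Gamma_s}{\Gamma_b}\,dt .$$

**Lemma 1.** *Consider a state as in Theorem 2 whose photon number on $AS$ is bounded. For every $\epsilon>0$ there is a $\Gamma\in\mathcal P(\operatorname{Re}V)$, bounded below by a positive multiple of $t(1-t)I$, such that $H(S|U)-H(B|U)\le\Psi(\Gamma)+\epsilon$.*

*Proof:* See Appendix A.

**Lemma 2.** *If $V>0$ is real and $\Gamma\in\mathcal P(V)$ is positive definite on $[0,1]$, then $\Psi(\Gamma)\le\Lambda(V)$.*

*Proof:* See Appendix B.

*Proof of Theorem 2:* The function $\Lambda$ is continuous. By (W), we may therefore project onto at most $k$ photons and let $k\to\infty$ at the end. Take $\Gamma$ from Lemma 1. Apply Lemma 2 to $\Gamma+\delta I\in\mathcal P(\operatorname{Re}V+\delta I)$, and let $\delta\to0$ and then $\epsilon\to0$. The equality statement follows from (2). ∎

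### B. Achievability

**Lemma 3.** *Fix a feasible point of (5), and evaluate entropies in $\gamma$. Covert secure codes exist whenever*
$$R<H(U|S)-H(U|B),\qquad R+R_K<R_E-H(U|B). \tag{6}$$
*Moreover,*
$$\mathrm Q\ge\min\Big\{-H(U|B),\ \tfrac12\big[H(U|S)-H(U|B)\big]\Big\}. \tag{7}$$

*Proof:* By continuity, assume $p<P$. By raising $R_K$ and discarding the surplus key, we may also assume $R_K>R_E-H(U|S)$ in (6).

*Codebook Generation:* Write $\gamma^n=\gamma^{\otimes n}$. A *Gaussian map* $G:U^n\to T$, with $\dim T=d$, has independent standard complex Gaussian entries. Its action on any fixed vector is almost surely well defined. For Hermitian trace-class $\omega$,
$$\mathbb E\,G\omega G^\dagger=I_T\otimes\operatorname{Tr}_{U^n}\omega,\qquad \mathbb E\|G\omega G^\dagger\|_1\le d\|\omega\|_1 .$$

Let $X$ be a subsystem of $YAS$ or of $YBE$. We claim that $L$ independent Gaussian maps satisfy
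$$\mathbb E\Big\|\frac1{Ld}\sum_lG_l\gamma^n_{UX}G_l^\dagger-\pi_T\otimes\gamma_X^n\Big\|_1\to0\quad\text{if}\quad\lim\frac1n\ln\frac Ld>-H(U|X). \tag{8}$$
To see this, use typical projectors to define $\omega=\Pi_X\Pi_{UX}\gamma^n_{UX}\Pi_{UX}\Pi_X$. Then $\|\omega-\gamma_{UX}^n\|_1\to0$, so we may replace $\gamma^n_{UX}$ by $\omega$. By Wick's formula, the Hilbert-Schmidt variance of the resulting average is $\operatorname{Tr}\omega^2/L$. The squared expected trace norm is thus at most
$$\frac{d\,\operatorname{rank}\Pi_X\,\operatorname{Tr}\omega^2}{L}\le\frac dL\exp\big(-nH(U|X)+2n\delta\big),$$
for arbitrarily small $\delta>0$. This proves (8).

Now let $T$ be the receiver's share, and draw independent maps $G_{mk}$.

*Encoding:* For the message $m$, consider the vector
$$(d|\mathcal K|)^{-1/2}\sum_kG_{mk}|\gamma^n\rangle|k\rangle .$$
By (8), its marginal on $TS^n$ approaches $\pi_T\otimes\gamma_S^n$. By Uhlmann's theorem, the transmitter can prepare the vector with vanishing error from its share and $\bar S^n$. It measures $k$ to obtain the key.

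The codebook average of the marginal on $A^n$ is $\gamma_A^n$. Hence a test that $A^n$ has at most $nP$ photons succeeds with probability tending to one. The transmitter performs this test and sends the vacuum if it fails.

*Decoding and Error Analysis:* Write $l=(m,k)$ and $\rho_l=G_l\gamma^n_{UB}G_l^\dagger/d$. Let $P_l$ project onto the range of $G_l\Pi_B\Pi_{UB}$. The approximation by $\omega$, with $X=B$, gives $\mathbb E\operatorname{Tr}(I-P_l)\rho_l\to0$. Since $P_l\le I_T\otimes\Pi_B$ and $\operatorname{rank}P_l\le\operatorname{rank}\Pi_{UB}$, independence gives
$$\mathbb E\operatorname{Tr}P_{l'}\rho_l\le d^{-1}\exp\big(nH(U|B)+2n\delta\big),\qquad l'\ne l.$$
By the Hayashi-Nagaoka inequality [20], the square-root measurement has expected error at most $2\,\mathbb E\operatorname{Tr}(I-P_l)\rho_l+4\sum_{l'\ne l}\mathbb E\operatorname{Tr}P_{l'}\rho_l$. This vanishes by (6).

*Covertness and Security Analysis:* Weak monotonicity gives
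$$R_E+H(U|E)\ge R_E-H(U|B)>0 .$$
Apply (8) with $X=E$ to the $d$ rows of $G_{mk}$, viewed as $d$ maps of dimension one. For each $(m,k)$, the warden's state approaches $\rho_0^{\otimes n}$ in expectation. This is the covert secure condition. Some codebook therefore makes all errors vanish together.

*Quantum Messages:* Let $T$ be the reference system of the message, of rate $R$. Use the same vector with a single value of $m$, and do not measure $k$. Encoding works if $R_K>R-H(U|S)$.

Stack the maps $G_k$ into one map and apply (8) with $X=YE$. The marginal on $TKY^nE^n$ approaches $\pi_{TK}\otimes\gamma^n_{YE}$ if
$$R+R_K<H(U|YE)=-H(U|B).$$
This gives covertness, and Uhlmann's theorem gives a decoder. A suitable $R_K\ge0$ exists whenever $R$ is below the right side of (7). ∎

At a maximizer, $-H(U|B)=C^\star-\Theta$. So (6) gives all achievability claims in Theorem 1.

### C. Converse

Take a reliable covert code of rate $R$, and let $T$ be the receiver's share. Then $M$, $T$ and $S^n$ are in a product state. Trace-distance covertness does not bound mean photon numbers, so we first truncate.

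*Truncation:* Heterodyne $B^nE^n$, with outcomes $Z_B$ and $Z_E$. The vector $Z_S=\sqrt{1-\eta}\,Z_B+\sqrt\eta\,Z_E$ is distributed as a heterodyne outcome of $S^n$. The law of large numbers and covertness show that $|Z_S|^2/n$ and $|Z_E|^2/n$ converge in probability. Hence, for some constant $L$,
$$\Pr\{|Z_B|^2+|Z_E|^2>nL\}\to0 .$$
Given a total photon number $k$, this sum has the Gamma law of shape $k+2n$, whose median exceeds $k$. So the total photon number is at most $nL$ with probability tending to one.

Condition the state on this event. This changes it by $o(1)$ in trace norm. The projector commutes with the photon numbers of $A^n$, $S^n$ and $E^n$, and these are now bounded by $nL$. The average photon matrix $V^{(n)}$ of the $n$ uses therefore satisfies
$$V^{(n)}_s\to N,\qquad V^{(n)}_e\to\eta N,\qquad \limsup V^{(n)}_a\le P. \tag{9}$$

*Single-Letter Bound:* Fano's inequality and the Alicki-Fannes continuity bound give
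$$nR\le I(M;B^n|T)+o(n)\le I(MT;B^n)+o(n).$$
By (W), $H(S^n|MT)=ng(N)+o(n)$. As in [9], put $U_i=MTB^{i-1}S_{i+1}^n$. Telescoping gives
$$
\begin{aligned}
nR&\le H(B^n)-ng(N)+H(S^n|MT)-H(B^n|MT)+o(n)\\
&=H(B^n)-ng(N)+\sum_{i=1}^n\big[H(S_i|U_i)-H(B_i|U_i)\big]+o(n)\\
&\le n\big[g(V_b^{(n)})-g(N)+\Lambda(\operatorname{Re}V^{(n)})\big]+o(n).
\end{aligned}
$$
The last step uses the maximum-entropy property of thermal states, and Theorem 2 with a uniform index $i$ included in $U$. By (9), every limit point of $\operatorname{Re}V^{(n)}$ has the form (4) with $p\le P$. Hence $R\le C^\star$, and Theorem 1 follows. ∎

**Remark 1 (Without covertness).** Let $P<\infty$ and drop the warden. The same proof, with no truncation, shows that the entanglement-assisted capacity is the maximum of $g(V_b)-g(N)+\Lambda(V)$ over real $V\ge0$ with $V_s=N$ and $V_a\le P$.

## IV. Covert Communication Without Assistance

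**Theorem 3 (Unassisted covert capacities).** *Suppose $P\ge2\eta N$.*

1. *If $\eta(1+\eta N)\le10^{-4}$, then $\mathrm C_{\rm CC}(0)=\mathrm C_{\rm CSC}(0)=C^\star$.*
2. *If $\eta\le10^{-4}$, then $\mathrm Q=C^\star/2$ for every $N$.*
3. *For each $\eta<2/\mathrm e$ there is an $N_0(\eta)$ such that $\mathrm Q=C^\star/2$ for $N\ge N_0(\eta)$. In this regime $\mathrm Q=\ln N+O(1)$ as $N\to\infty$.*

In these regimes, pre-shared entanglement and pre-shared keys do not increase the respective capacity. The proof locates the maximizer of (5).

**Lemma 4.** *Suppose $P\ge2\eta N$. Under the hypothesis of item 1, $\Theta\le0$. Under the hypothesis of item 2 or 3, $\Theta\le C^\star/2$. For fixed $\eta$, $C^\star=2\ln N+O(1)$ as $N\to\infty$.*

*Proof:* See Appendix C.

*Proof of Theorem 3:* Item 1 is Theorem 1 with $R_E=0$.

Superdense coding turns a quantum code of rate $R$ into an assisted classical code of rate $2R$, with the same average input. Hence $\mathrm Q\le C^\star/2$ by Theorem 1. By (7), $\mathrm Q\ge\min\{C^\star-\Theta,\ C^\star/2\}$. Lemma 4 now gives items 2 and 3. ∎

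**Remark 2 (Other parameters).** The constant $10^{-4}$ is not optimized. For any $(\eta,N,P)$, the condition $\Theta\le0$ implies the conclusion of item 1, and $\Theta\le C^\star/2$ implies $\mathrm Q=C^\star/2$. Both conditions can be checked from (5).

## V. Conclusions and Open Problems

For the thermal-loss channel with entangled CSI, the entanglement-assisted covert capacity is (5), and a single auxiliary mode attains it. The same expression gives the unassisted capacities under the conditions of Theorem 3.

We have not determined the unassisted classical capacity when $\Theta>0$, or the unassisted quantum capacity when $\Theta>C^\star/2$. For key generation we have only the inner bound (6). Causal CSI, raised in [1], also remains open.

## Appendix A: Proof of Lemma 1

For operators $F$ and $F'$, define
$$\langle F,F'\rangle_t=(1-t)\langle F^\dagger F'\rangle+t\langle F'F^\dagger\rangle ,$$
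with associated norm $\|\cdot\|_t$. Write $\mathcal B(W)$ for the bounded operators on $W$. Unbounded mode operators are approximated by the truncations $\hat x\,\mathbf 1[\hat x^\dagger\hat x\le k]$.

### A. Entropy and Estimation Error

**Lemma 5.** *Let $X$ be a mode of finite energy, let $H(W)<\infty$, and put $m(t)=\inf_{O\in\mathcal B(W)}\|\hat x-O\|_t^2$. Then*
$$H(X|W)\le1+\int\ln m(t)\,dt .$$

The proof combines the de Bruijn method [15], [21] with a Cramér-Rao bound and an integral formula for relative entropy; compare [22].

*Proof:* Let $\rho$ and $\sigma$ have eigenpairs $(\lambda_i,|i\rangle)$ and $(\lambda'_j,|j'\rangle)$. Taylor's formula gives
$$\mathbb D(\rho\|\sigma)=\int(1-t)\chi_t\,dt,\qquad \chi_t=\sum_{i,j}\frac{|\langle i|j'\rangle|^2(\lambda_i-\lambda_j')^2}{t\lambda_i+(1-t)\lambda_j'} .$$
Completing the square term by term gives, for every operator $K$ with finite second moments,
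$$\chi_t\ge2\operatorname{Re}\operatorname{Tr}(\rho-\sigma)K-t\operatorname{Tr}\rho KK^\dagger-(1-t)\operatorname{Tr}\sigma K^\dagger K. \tag{10}$$

Let $f(\tau)$ be the entropy of $XW$ after $X$ is displaced by complex Gaussian noise of variance $\tau$. Then
$$f(\tau+\epsilon)-f(\tau)=\mathbb E\,\mathbb D(\rho_Z\|\mathbb E\rho_Z),$$
where $\rho_Z$ is the state at time $\tau$, displaced by a further Gaussian $Z$ of variance $\epsilon$.

Take $F=\hat x-O$ and $F'=\hat x-O'$, with $O,O'\in\mathcal B(W)$. Evaluate their norms at time $\tau$, and use (10) with
$$K=\frac{\bar ZF}{\|F\|_t^2}+\frac{ZF'^\dagger}{\|F'\|_{1-t}^2}.$$
A displacement adds $Z$ to both $F$ and $F'$. At leading order, the cross terms vanish on averaging over the phase of $Z$. Thus
$$\mathbb E\chi_t\ge\epsilon\big(\|F\|_t^{-2}+\|F'\|_{1-t}^{-2}\big)+O(\epsilon^{3/2}).$$
The noise increases $m(t)$ by at most $\tau$. Optimizing over $O,O'$ and using Fatou's lemma, we get $f'(\tau)\ge\int(m(t)+\tau)^{-1}dt$ almost everywhere.

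Since $f$ is nondecreasing,
$$f(\tau)-f(0)\ge\int\ln\frac{m+\tau}{m}\,dt .$$
Also $f(\tau)\le H(W)+g(\langle\hat x^\dagger\hat x\rangle+\tau)$. Let $\tau\to\infty$ and use $g(\tau)-\ln\tau\to1$. ∎

### B. Two Estimation Matrices

Purify the given state to $\psi_{UASY}$, and make three changes that preserve $H(S|U)-H(B|U)$.

- Mix it with its complex conjugate, recording the choice in both $U$ and $Y$. This replaces $V$ by $\operatorname{Re}V$.
- In the same way, mix over the rotations $i^{k\hat n}$, $k=0,\dots,3$, where $\hat n$ is the total photon number of $AS$. Now $\psi$ is invariant under $i^{\hat n}$ times unitaries on $U$ and on $Y$.
- Add an infinite-dimensional ancilla in a pure state to each of $U$ and $Y$.

Fix $t\in(0,1)$. Define linear maps into the direct sum of the Hilbert space and its conjugate:
$$\mathbf v(F)=\sqrt{1-t}\,F\psi\oplus\sqrt t\,\overline{F^\dagger\psi},\qquad \mathbf w(F)=-\frac{F\psi}{\sqrt{1-t}}\oplus\frac{\overline{F^\dagger\psi}}{\sqrt t}.$$
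They satisfy
$$\|\mathbf v(F)\|=\|F\|_t,\qquad \|\mathbf w(F)\|^2=\frac{\|F\|_{1-t}^2}{t(1-t)},\qquad \langle\mathbf v(F),\mathbf w(F')\rangle=\langle[F',F^\dagger]\rangle .$$

Let $\xi(x)$ be the component of $\mathbf v(\hat x)$ orthogonal to $\mathbf v(\mathcal B(U))$. Let $\zeta(x)$ be the component of $\mathbf w(\hat x)$ orthogonal to $\mathbf w(\mathcal B(Y))$. Denote their Gram matrices by $\Gamma(t)$ and $J(t)$. Then
$$\Gamma_x(t)=\inf_{O\in\mathcal B(U)}\|\hat x-O\|_t^2 .$$
The corresponding matrix for $Y$ is $\tilde\Gamma$, with $\tilde\Gamma(1-t)=t(1-t)J(t)$.

Since $\langle\xi(x),\zeta(y)\rangle=x^\dagger y$, the joint Gram matrix is $\begin{pmatrix}\Gamma&I\\I&J\end{pmatrix}$. With $\Gamma,\tilde\Gamma\le V+I$, its positivity gives
$$t(1-t)(V+I)^{-1}\le J^{-1}\le\Gamma\le V+I. \tag{11}$$

Apply Lemma 5 to $H(S|U)$ and to $H(B|EY)=-H(B|U)$. For the latter, use estimators $k\hat e+O$ with $O\in\mathcal B(Y)$, and note that $\min_k\tilde\Gamma_{b-ke}=1/(\tilde\Gamma^{-1})_b$. Since $\int\ln[t(1-t)]\,dt=-2$, we obtain
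$$H(S|U)-H(B|U)\le\Psi(\Gamma)+\int\ln\frac{\Gamma_b}{(J^{-1})_b}\,dt. \tag{12}$$

We will make the last term small without decreasing the left side. This needs estimators of controlled norm. From now on $t\in[t_0,1-t_0]$, and constants may depend on $t_0$.

**Lemma 6.** *Split the systems as $WW'$, with $U$ on one side and $Y$ on the other. Let $\Pi$ and $\Pi'$ project onto the closures of $\mathbf v(\mathcal B(W))$ and $\mathbf w(\mathcal B(W'))$. Let $F$ be a contraction on $W$ or on $W'$. With constants independent of $\psi$:*

*(a) $\Pi\Pi'=0$, and $\mathbf v(F)$ and $\mathbf w(F)$ lie in the range of $\Pi+\Pi'$.*

*(b) $\Pi\mathbf v(F)=\mathbf v(O)$ for some $O\in\mathcal B(W)$ with $\|O\|\le C$.*

*(c) For each $\delta>0$, some $O\in\mathcal B(W)$ with $\|O\|\le C_\delta$ satisfies $\|\Pi\mathbf w(F)-\mathbf v(O)\|\le\delta$.*

Part (b) is a standard device of modular theory; compare [23].

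*Proof:* Write $\psi=\sum_i\sqrt{\lambda_i}|ii\rangle$ in complete bases, which the ancillas permit. Let $\rho=\operatorname{diag}(\lambda_i)$.

(a) The vectors $\mathbf v(|i\rangle\langle j|\otimes I)$ and $\mathbf w(I\otimes|j\rangle\langle i|)$ are orthogonal. They span the plane generated by $|ij\rangle\oplus0$ and $0\oplus\overline{|ji\rangle}$, unless $\lambda_i=\lambda_j=0$. Local operators produce no component in those exceptional planes.

(b) Only $F$ on $W'$ needs proof. Projecting in each plane gives
$$O_{ij}=\frac{\sqrt{\lambda_i\lambda_j}}{t\lambda_i+(1-t)\lambda_j}F_{ji} .$$
The multiplier is $\frac1{2\sqrt{t(1-t)}}\operatorname{sech}\big(\frac12\ln\frac{t\lambda_i}{(1-t)\lambda_j}\big)$, and $\operatorname{sech}$ is a characteristic function. So $2\sqrt{t(1-t)}\,O$ is an average of phase multiples of the contractions $\rho^{i\tau}F^T\rho^{-i\tau}$, taken on the support of $\rho$.

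(c) Only $F$ on $W$ needs proof. We must approximate the matrix
$$\frac{\lambda_i-\lambda_j}{t\lambda_i+(1-t)\lambda_j}F_{ij}$$
in the norm $\big(\sum(\lambda_i+\lambda_j)|\cdot_{ij}|^2\big)^{1/2}$, in which $F$ has norm at most $\sqrt2$.

Let $P_k$ be the spectral projector of $\rho$ for $(\mathrm e^{-(k+1)\sigma},\mathrm e^{-k\sigma}]$, and let $P_\infty$ project onto its kernel. Choose $\sigma$ small and then $L$ large. On the block $(k,l)$, the multiplier is uniformly close to a function of $k-l$ that is constant for $k-l>L$ and for $k-l<-L$. Each block diagonal of $F$ is a contraction. It remains to approximate
$$T=\sum_{l<\infty}T_l,\qquad T_l=\sum_{k>l+L}P_kFP_l ,$$
and its mirror image, which is treated by taking adjoints.

Let $P_l'\le P_l$ project onto the vectors whose image under $T_l$ is orthogonal to the ranges of all $T_k$ with $k\le l-L$. Then
$$\operatorname{rank}(P_l-P_l')\le\sum_{k\le l-L}\operatorname{rank}P_k .$$
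Put $O=\sum_lT_lP_l'$. Within a residue class of $l$ modulo $L$, the terms have orthogonal domains and orthogonal ranges. Hence $\|O\|\le L$. Since $\sum_k\mathrm e^{-k\sigma}\operatorname{rank}P_k\le\mathrm e^\sigma$,
$$\|(T-O)\rho^{1/2}\|_2^2\le\frac{\mathrm e^{\sigma-L\sigma}}{1-\mathrm e^{-\sigma}},\qquad \|\rho^{1/2}(T-O)\|_2^2\le\mathrm e^{\sigma-L\sigma}.$$
Both are small for large $L$. ∎

### C. Mixing Two Copies

Apply $\exp(\theta G)$ to $\psi\otimes\psi$, where
$$G=\sum_{y\in\{a,s\}}\big(\hat y_1^\dagger\hat y_2-\hat y_1\hat y_2^\dagger\big).$$
This sends $\hat x_1$ to $\cos\theta\,\hat x_1+\sin\theta\,\hat x_2$ for every $x$. Regard the result as a state of the original kind in two ways:

- modes $A_1S_1$, with $U'=U_1U_2S_2$ and $Y'=Y_1Y_2A_2$;
- modes $A_2S_2$, with $U'=U_1U_2B_1$ and $Y'=Y_1Y_2E_1$.

The two values of $H(S|U')-H(B|U')$ add up to
$$H(S_1S_2U_1U_2)-H(B_1B_2U_1U_2),$$
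which is twice the old value. Keep the better choice and repeat.

Each step preserves $V$ and the invariance under $i^{\hat n}$. The heterodyne outcome of any descendant is a linear combination of independent centered copies of the original outcome, with coefficients whose squares sum to one. By the Marcinkiewicz-Zygmund inequality, $\langle\hat n^5\rangle$ is bounded uniformly over all descendants and all $\theta$. All estimates below are uniform in the same sense.

Using the estimators $\cos\theta\,O_1+\sin\theta\,O_2$ shows that $\Gamma'\le\Gamma$ and $\tilde\Gamma'\le\tilde\Gamma$ for all $t$. We now show a strict decrease. The argument is a quantitative version of the characterization of Gaussian laws by constant regression [24]. We treat the first choice; the second is identical in the basis $(e,b)$.

Use Lemma 6 with $W=US$ and $W'=AY$. For $x\in\{a,s\}$, put
$$d(x)=\xi(x)-\zeta(\Gamma x),\qquad \tilde d(x)=\zeta(x)-\xi(Jx).$$
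We claim that, as $\theta\to0$,
$$\Gamma'_x\le\Gamma_x-\theta^2\|\Pi d(x)\|^2+o(\theta^2). \tag{13}$$

Truncate $\hat x$ at $1/\theta$ photons and apply Lemma 6(b) with $W=U$. The fifth-moment bound gives $F=\hat x-O_U$ with
$$\|O_U\|=O(\theta^{-1/2}),\qquad \|\mathbf v(F)-\xi(x)\|=O(\theta^2).$$
The invariance under $i^{\hat n}$ makes $\xi(x)$ orthogonal to $\mathbf v(I)$ and to every $\mathbf v(\hat y^\dagger)$. Therefore
$$\langle F\rangle=O(\theta^2),\qquad\langle\hat y^\dagger,F\rangle_t=O(\theta^2),\qquad \langle\hat y,F\rangle_t=y^\dagger\Gamma x+O(\theta^2).$$

Fix $\delta>0$. By truncation and Lemma 6(b),(c), there is an $O\in\mathcal B(US)$ with $\|O\|\le C_\delta$ and $\|\mathbf v(O)-\Pi d(x)\|\le\delta$. Let $O(\theta)=\exp(-\theta G)O_2\exp(\theta G)$, which is available to $U'$. Its derivative at zero is
$$[O_2,G]=\sum_y\big(\hat y_1^\dagger[O,\hat y]_2-\hat y_1[O,\hat y^\dagger]_2\big).$$
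Also $\overline{\langle[O,\hat y^\dagger]\rangle}=\langle\mathbf v(O),\zeta(y)\rangle$.

The moment bound shows that $G$ and $G^2$, applied to $F_j(\psi\otimes\psi)$ or $F_j^\dagger(\psi\otimes\psi)$, give vectors of norm $O(\theta^{-1/2})$. Taylor expansion of the unitaries therefore yields
$$\langle O(\theta),F_1\rangle_t=-\theta\langle\mathbf v(O),\zeta(\Gamma x)\rangle+O_\delta(\theta^{3/2}),$$
$$\langle O(\theta),F_2\rangle_t=\langle\mathbf v(O),\xi(x)\rangle+O_\delta(\theta^{1/2}).$$
Consequently,
$$
\begin{aligned}
\Gamma_x'&\le\|\cos\theta\,F_1+\sin\theta\,F_2-\theta\,O(\theta)\|_t^2\\
&=\Gamma_x-2\theta^2\operatorname{Re}\langle\mathbf v(O),d(x)\rangle+\theta^2\|\mathbf v(O)\|^2+O_\delta(\theta^{5/2})\\
&\le\Gamma_x-\theta^2\big(\|\Pi d(x)\|^2-\delta^2\big)+O_\delta(\theta^{5/2}).
\end{aligned}
$$
This proves (13).

Exchange $(U,S,t)$ with $(Y,A,1-t)$. Up to scaling and a sign on the first summand, this exchanges $\mathbf v$ and $\mathbf w$. We obtain
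$$J'_x\le J_x-\theta^2\|\Pi'\tilde d(x)\|^2+o(\theta^2). \tag{14}$$

Now $\Pi'\xi(s)=0$ and $\Pi\zeta(a)=0$. By Lemma 6(a), $\xi(x)$ lies within $\|\Pi d(x)\|$ of the span of $\Pi\zeta(s)$ and $\Pi'\xi(a)$. Likewise, $\zeta(x)$ lies within $\|\Pi'\tilde d(x)\|$ of that span. So the third-largest eigenvalue of the joint Gram matrix is at most
$$\sum_{x\in\{a,s\}}\big(\|\Pi d(x)\|^2+\|\Pi'\tilde d(x)\|^2\big).$$
That matrix is congruent to $(\Gamma-J^{-1})\oplus J$. By (11), the congruence and its inverse are bounded. The sum above is therefore at least $c_0\|\Gamma-J^{-1}\|$, for a constant $c_0>0$.

By (13) and (14), each step decreases the nonnegative quantity $\int\operatorname{Tr}(\Gamma+\tilde\Gamma)\,dt$ by at least
$$\theta^2\Big(c_1\int_{t_0}^{1-t_0}\|\Gamma-J^{-1}\|\,dt-o(1)\Big),\qquad c_1>0 .$$
For small fixed $\theta$, some descendant must therefore make this integral as small as we wish. By (11), the remaining values of $t$ contribute $O(t_0\ln(1/t_0))$ to the last term of (12). So that term can be made smaller than $\epsilon/2$.

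Finally, let $\lambda_i$ be the eigenvalues of the state of $U$ for this descendant. Projecting onto the orthogonal vectors $\mathbf v(|i\rangle\langle j|)$ gives
$$\Gamma(t)=V+tI-\sum_{\lambda_i\lambda_j>0}\frac{c_{ij}c_{ij}^\dagger}{t\lambda_i+(1-t)\lambda_j},\qquad x^\dagger c_{ij}=\big\langle\hat x^\dagger\otimes|i\rangle\langle j|\big\rangle .$$
The finite partial sums belong to $\mathcal P(V)$ and decrease to $\Gamma$. Dominated convergence and (11) complete the proof. ∎

## Appendix B: Proof of Lemma 2

We prove the lemma for any two non-parallel real unit vectors $s$ and $b$. Both sides are continuous in $(s,b)$, so almost every pair suffices.

Let $r$ attain $\Lambda(V)$, and put
$$z_0=V_r+1,\qquad \ell(t)=z_0-t,\qquad \Gamma^*(t)=V+tI-\frac{cc^T}{\ell(t)} .$$
By (1), $\Gamma^*_x=q_x/\ell\geq0$. So $\Gamma^*\in\mathcal P(V)$ and $\Psi(\Gamma^*)=h_s-h_b=\Lambda(V)$.

The vectors $n_0=V^{-1}c$ and $n_1=(V+I)^{-1}c$ satisfy
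$$\Gamma^*(i)n_i=0,\qquad c^Tn_i=\ell(i),\qquad i=0,1. \tag{15}$$

### A. Excluding Degenerate Maximizers

We may assume $u_sv_su_bv_b\ne0$, so that $q_s$ and $q_b$ are positive on $[0,1]$. To see this, let a dot denote differentiation in the angle of $r$. The function $h$ is continuously differentiable, and
$$\dot h_x=2u_x\dot u_x\int\frac{1-t}{q_x}\,dt+2v_x\dot v_x\int\frac t{q_x}\,dt .$$

For fixed $r$, this is analytic in the angle of $x$ away from the finitely many zeros of $u_xv_x$. At a zero of $u_x$, the product of its derivatives in the two angles is $-\sqrt{\det V\det(V+I)}<0$, and the first integral diverges. The same holds for $v_x$ and the second integral. Thus $x\mapsto\dot h_x$ has infinite slope at each such zero. It is therefore nonconstant on each arc between zeros, and its level sets are countable.

A maximizer satisfies $\dot h_s=\dot h_b$. For fixed $b$, only finitely many $r$ have $u_bv_b=0$. Only countably many $s$ make one of them critical. The same holds with $s$ and $b$ exchanged. By Fubini's theorem, the exceptional pairs form a null set.

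### B. Multipliers

Put $\Omega=ss^T/\Gamma^*_s-bb^T/\Gamma_b^*$. For a matrix function $X$ and a scalar function $\phi$, define
$$\mathcal L(X)=\int\operatorname{Tr}(\Omega X)\,dt+\sum_{i=0,1}\mu_i\,n_i^TX(i)n_i,$$
$$\mathsf M[\phi]=\int\phi\,\Omega\,dt+\sum_{i=0,1}\mu_i\,\phi(i)\,n_in_i^T .$$
By (15), there is a unique choice of real $\mu_0,\mu_1$ such that
$$c^T\mathsf M[\phi/\ell^2]\,c=0\quad\text{for every affine }\phi. \tag{16}$$
Since $\operatorname{Tr}\Omega\Gamma^*=0$, we also have $\mathcal L(\phi\Gamma^*)=0$ for every $\phi$.

As $r$ varies, $\Gamma^*(i)$ stays positive semidefinite. Hence $n_i^T\dot\Gamma^*(i)n_i=0$, and stationarity in $r$ gives $\mathcal L(\dot\Gamma^*)=0$. By (16), this reduces to $\dot c^T\mathsf M[1/\ell]c=0$. Also $c^T\mathsf M[1/\ell]c=0$, and $c,\dot c$ are linearly independent. Therefore
$$\mathsf M[1/\ell]\,c=0. \tag{17}$$

### C. Counting Zeros

For real $z\notin[0,1]$, write
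$$\mathsf M(z)=\mathsf M\Big[\frac1{z-t}\Big],\qquad \omega=\int\frac{dt}{z-t}=\ln\frac z{z-1}.$$
With $z=\infty$ corresponding to $\omega=0$, the variable $\omega$ ranges over $\mathbb R$. Subtracting the value of the integrand's numerator at $t=z$ gives
$$f_x(z):=\int\frac{\ell(t)\,dt}{q_x(t)(z-t)}=\frac{\ell(z)\,\omega+k_x(z)}{q_x(z)},$$
where $k_x$ is affine.

Let $\sigma=(s\wedge b)^2>0$. The Cauchy-Binet formula gives
$$\det\mathsf M=-\sigma f_sf_b+\sum_i\frac{\mu_i}{z-i}\big[f_s(s\wedge n_i)^2-f_b(b\wedge n_i)^2\big]+\frac{\mu_0\mu_1(n_0\wedge n_1)^2}{z(z-1)} .$$
Hence
$$q_sq_b\det\mathsf M=-\sigma\ell^2\omega^2+\ell\,k(z)\,\omega+\frac{Q(z)}{z(z-1)}, \tag{18}$$
where $Q$ is a polynomial of degree at most four, and
$$k=-\sigma(k_s+k_b)+\sum_i\mu_i\frac{q_b\,(s\wedge n_i)^2-q_s\,(b\wedge n_i)^2}{z-i}.$$
By (15), $q_x(i)$ is proportional to $(x\wedge n_i)^2$. Each numerator therefore vanishes at $z=i$, and $k$ is affine.

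A direct expansion also gives
$$k-2\sigma\ell\omega=q_b\,s^T(\operatorname{adj}\mathsf M)s-q_s\,b^T(\operatorname{adj}\mathsf M)b .$$
At $z_0$, (17) makes $\operatorname{adj}\mathsf M$ a multiple of $cc^T$, and (1) gives $q_x(z_0)=-(x^Tc)^2$. So $k(z_0)=0$, and $k$ is a constant multiple of $\ell$.

Next, $\det\mathsf M(z_0)=0$. Its derivative at $z_0$ is a multiple of $c^T\mathsf M[1/\ell^2]c$, which vanishes by (16). Thus $\ell^2$ divides $Q$. Dividing (18) by $\ell^2$ gives
$$\mathcal D(\omega):=\frac{q_sq_b\det\mathsf M}{\ell^2}=-\sigma\omega^2+\kappa_1\omega+\kappa_0+\kappa_+\mathrm e^\omega+\kappa_-\mathrm e^{-\omega}$$
for some real constants $\kappa_0,\kappa_1,\kappa_\pm$.

The second derivative of $\mathcal D$ has at most two real zeros. So $\mathcal D$ has at most four, counted with multiplicity. The polynomial $q_sq_b$ already has four real roots outside $[0,1]$. It follows that $\det\mathsf M/\ell^2$ has no zeros, and that $\mathcal D(0)=\det\mathsf M[1]\ne0$.

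It also follows that $\mathcal D''$ has two zeros, which forces $\kappa_\pm>0$. So $\mathcal D>0$ as $z$ approaches $0$ or $1$, where $q_sq_b>0$. We conclude that
$$\det\mathsf M[1/\phi]>0$$
for every positive affine function $\phi$ on $[0,1]$ that is not proportional to $\ell$.

The identity $\mathcal L(\Gamma^*/\ell)=0$ and (16) give
$$\operatorname{Tr}\big(\mathsf M[1/\ell](V+z_0I)\big)=\operatorname{Tr}\mathsf M[1]\ne0 .$$
So $\mathsf M[1/\ell]\neq0$, and by (17) it has rank one. The trace of $\mathsf M[1/\phi]$ therefore never vanishes on the convex set of positive affine $\phi$. These matrices are either all positive semidefinite or all negative semidefinite.

### D. Global Optimality

Suppose first that they are all positive semidefinite. Taking $\phi=t+\delta$ and $\phi=1-t+\delta$, with $\delta\to0$, shows that $\mu_0,\mu_1\ge0$.

Diagonalizing $D(0)$ and $D(1)$ simultaneously writes any $\Gamma\in\mathcal P(V)$ as $V+tI-\sum_jc_jc_j^\dagger/\phi_j$, with positive affine $\phi_j$. Hence
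$$\int\operatorname{Tr}(\Omega\Gamma)\,dt\le\mathcal L(\Gamma)\le\mathcal L(V+tI)=\mathcal L(\Gamma^*)+c^T\mathsf M[1/\ell]c=0. \tag{19}$$

For $x\in\{s,b\}$, $y\in[0,1]$ and $\Delta=\Gamma-\Gamma^*$, define
$$\mathcal T^x_y\Gamma=\Gamma^*+y\Delta-\frac{y(1-y)\,\Delta xx^T\Delta}{(1-y)\Gamma_x+y\Gamma_x^*}.$$
If $\Gamma_x>0$ on $[0,1]$, this belongs to $\mathcal P(V)$. Indeed, $\Gamma$ and $\Gamma^*$ are Schur complements of affine positive semidefinite block matrices with the same corner $V+tI$. Take their direct sum, and rotate the two corners by the angle whose cosine is $\sqrt y$. The corners stay equal to $V+tI$ and stay uncoupled. Keep only the direction $x$ of the second corner. The Schur complement onto the first corner is $\mathcal T_y^x\Gamma$.

Apply (19) to $\mathcal T_y^s\Gamma$, divide by $y$, and let $y\to0$. Whenever $\Gamma\in\mathcal P(V)$ has $\Gamma_s>0$ on $[0,1]$, this gives
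$$\mathcal I(\Gamma):=\int\Big(\frac{\Delta_s}{\Gamma_s}-\frac{\Delta_b}{\Gamma_b^*}+\frac{|s^T\Delta b|^2}{\Gamma_s\Gamma_b^*}\Big)dt\le0. \tag{20}$$

Now let $\Gamma$ be positive definite, and follow the path $\Gamma^y=\mathcal T^b_y\Gamma$ from $\Gamma^0=\Gamma^*$ to $\Gamma^1=\Gamma$. The Schur complement description shows that $\Gamma^y_s$ and $\Gamma^y_b$ are positive for all $(t,y)\in[0,1]^2$. With $\Delta^y=\Gamma^y-\Gamma^*$, differentiation gives
$$y\,\partial_y\Gamma^y=\Delta^y+\frac{\Delta^ybb^T\Delta^y}{\Gamma_b^*}.$$
Substituting into the derivative of $\Psi$ and using (20),
$$y\,\partial_y\Psi(\Gamma^y)=\mathcal I(\Gamma^y)\le0 .$$
Thus $\Psi(\Gamma)\le\Psi(\Gamma^*)=\Lambda(V)$.

In the negative semidefinite case, the same argument with $s$ and $b$ exchanged gives $\Lambda(V)\le\Psi(V+tI)$. But a choice of $r$ with $c\perp s$ has $h_s-h_b>\Psi(V+tI)$. So this case cannot occur. ∎

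## Appendix C: Proof of Lemma 4

Put $\nu=\eta N$ and $\eta'=\eta/(1-\eta)$. The point $p=2\nu$, $r=b$ is feasible and has $V=\nu I+Nbb^T$. There $h_b=0$ and $v_s^2=\eta(\nu+1)(N+\nu)\geq\nu+\nu^2$. Since $h(u,v)\ge h(0,v)=g(v^2)$ and $g(y)\ge\ln(1+2y)$,
$$C^\star\ge g(N+\nu)-g(N)+g(\nu+\nu^2)\ge2\ln(1+\nu). \tag{21}$$
From now on, $(p,r)$ is a maximizer.

### A. Items 1 and 2

Let $\kappa=0$ for item 1 and $\kappa=C^\star/2$ for item 2. In both cases, (21) and the hypothesis give $\eta\le10^{-4}$ and $\eta(1+\nu)\mathrm e^{-\kappa}\le10^{-4}$. In particular, $p\le4.001\nu$.

Suppose that $\Theta>\kappa$. Since $g'(y)\ge1/(1+y)$, this implies
$$g(\beta_s)>\kappa+g(N)-g(\alpha_s)\ge\kappa+\ln\frac{N+1}{\alpha_s+1}. \tag{22}$$
We derive a contradiction with (21). We will use
$$(u_b,v_b)=\sqrt{1-\eta}\,(u_s,v_s)+\sqrt\eta\,(u_a,v_a),\qquad u_a^2\le p(V_r+1),\qquad v_a^2\le(p+1)V_r. \tag{23}$$

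*Case 1: $\nu\ge0.04$.* The logarithmic mean is at least the geometric mean, so
$$|\partial_vh|\le\int\frac{2|v|\,dt}{(1-t)(1+u^2)+v^2}\le\frac2{\sqrt{1+u^2+v^2}} .$$
By symmetry, the same bound holds for $\partial_uh$.

From (3), (22) and $g(y)\le1+\ln(1+y)$,
$$1+u_s^2+v_s^2\ge(1+\alpha_s)(1+\beta_s)>(N+1)\mathrm e^{\kappa-1}.$$
From (23) and $V_r\le N+p$, we have $u_a^2+v_a^2\le8.1(1+\nu)(N+1)$. Hence
$$\chi:=\sqrt{\frac{\eta'(u_a^2+v_a^2)}{1+u_s^2+v_s^2}}\le0.048 .$$

Scaling $(u,v)$ by $\sqrt{1-\eta}$ lowers $h$ by at most $-\ln(1-\eta)$. Integrating the gradient bound along the segment from $(u_s,v_s)$ to $(u_b,v_b)/\sqrt{1-\eta}$ gives
$$h_s-h_b\le-\ln(1-\eta)+\frac{2\sqrt2\,\chi}{1-\chi}<0.145 .$$
Also $V_b\le(N+\nu)\frac{1+\eta}{1-\eta}$ and $yg'(y)\le1$, so $g(V_b)-g(N+\nu)<0.001$. Thus
$$C^\star<g(N+\nu)-g(N)+0.146 .$$
This contradicts (21), because $g(0.04)>0.169$.

*Case 2: $\nu<0.04$.* Put $m=N-\alpha_s$. By (3), $g(\beta_s)\le g(\bar p)<0.47$. So (22) gives
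$$\alpha_s+1\ge0.62(N+1),\qquad m\le g(\bar p)/g'(N).$$
Now use $g(\bar p)\le\bar p\,[1+\ln\frac1{4\eta'}+g'(N)]$ and $1/g'(N)\le N+1$. We obtain
$$V_r=m+\beta_s\le4\eta'\Big(3+\ln\frac1{4\eta'}\Big)N(N+1)\le0.0044\,N(N+1).$$
Together with $m\le0.38(N+1)$, this gives $m\le0.41N$.

We claim that $\Delta:=\beta_s-\beta_b\le0.4\nu$. Assume $\Delta>0$. By (3),
$$\alpha_b+1=\alpha_s+1+p-\nu-\Delta\le(1+5\eta)(\alpha_s+1).$$
By (23), $v_b^2\ge(1-\eta)v_s^2-2\sqrt\eta\,|v_sv_a|$. Dividing by $\alpha_s+1$ and using (3),
$$\Delta\le6\eta p+2\sqrt{\frac{\eta\,p(p+1)V_r}{0.62(N+1)}}\le0.4\nu .$$

We have $V_b\ge N-\nu$ and $V_b-\alpha_b=m+\Delta$. The concavity of $g$ then gives
$$
\begin{aligned}
C^\star&=[g(V_b)-g(\alpha_b)]-[g(N)-g(\alpha_s)]+g(\beta_s)-g(\beta_b)\\
&\le[g(N-\nu)-g(N)]+[g(\alpha_s)-g(\alpha_s-1.4\nu)]+g(0.4\nu)\\
&\le\Big(-1+\frac{1.4}{0.58}-0.6\Big)\nu g'(N)+g(\nu).
\end{aligned}
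$$
The last step uses $\alpha_s-1.4\nu\ge0.58N$ and the fact that $yg'(y)$ is increasing. The coefficient in parentheses is less than $0.82$. But (21) gives $C^\star\ge\nu g'(N)/(1+\eta)+g(\nu)$, a contradiction.

### B. Item 3

Fix $\eta$ and let $N\to\infty$. Let $\nu_1\ge\nu_2$ be the eigenvalues of $V$, so that $\nu_1$ is of order $N$. In the eigenbasis of $V$,
$$u_x=k_1x_1r_2-k_2x_2r_1,\qquad v_x=k_2x_1r_2-k_1x_2r_1,$$
where $k_1^2=\nu_1(\nu_2+1)$ and $k_2^2=\nu_2(\nu_1+1)$.

Hence $h_s\le2+\ln(1+k_1^2)$, and
$$C^\star\le\ln(1+k_1^2)-h_b+O(1).$$
Comparing with (21) shows that $\nu_2$ is of order $N$, that $h_b=O(1)$, and that $C^\star=2\ln N+O(1)$.

It follows that both $u_x$ and $v_x$ equal $\sqrt{\det V}\,(x\wedge r)+O(1)$. Since $h_b$ is bounded, $b\wedge r=O(1/N)$. Therefore
$$h_s=2+\ln(\eta\det V)+o(1),$$
and the same estimate holds if $r$ is replaced by $b$. By the optimality of $r$, the value of $h_b$ exceeds its value at $r=b$ by at most $o(1)$.

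At $r=b$ we have
$$|u_b|=|v_b|=\frac{|b^TVe|}{k_1+k_2},\qquad k_1+k_2\ge2\sqrt{\det V}.$$
There $\alpha_b=\beta_b$, and
$$(2\alpha_b+1)^2=1+4u_b^2\le\frac{V_bV_e}{\det V}.$$
Jensen's inequality gives $g(y)\le1+\ln(y+\frac12)$. So, at the maximizer,
$$h_b\le2+\ln\frac{V_bV_e}{4\det V}+o(1).$$
Since $V_e=\eta N$ and $g(y)=1+\ln y+o(1)$,
$$2\Theta-C^\star=h_s+h_b-g(N)-g(V_b)\le2\ln\frac{\mathrm e\,\eta}2+o(1).$$
This is negative for large $N$ when $\eta<2/\mathrm e$. ∎
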